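\documentclass[11pt,reqno]{amsart}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\N}{\mathbb N}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\bA}{\mathbf A}
\newcommand{\bb}{\mathbf b}
\newcommand{\bw}{\mathbf w}
\newcommand{\bx}{\mathbf x}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\mes}{mes}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\numberwithin{equation}{section}

\begin{document}

\title[Lyapunov exponents along individual sequences]
{Lyapunov exponents of typical matrices\\ along individual sequences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $\omega\in\{0,\dots,m-1\}^{\N}$ be a fixed sequence which is generic for a non-atomic Bernoulli measure, with a weak rate: no set of words of length $k_N$ is much too frequent among its first $N$ letters, where $k_N$ grows faster than every power of $\log\log N$. We prove that, in every dimension and for Lebesgue almost every tuple of real or complex matrices, all Lyapunov exponents of the products $A_{\omega_0}\cdots A_{\omega_{N-1}}$ exist and equal those of the random product. This applies to the sequences of Champernowne and of Copeland and Erd\H{o}s. Genericity alone is not sufficient: for a Bernoulli measure with one zero weight, we construct a generic sequence along which the exponent fails to exist for a set of real matrices of positive measure. As an application, we find the limiting eigenvalue distribution of periodic Jacobi matrices whose complex diagonal is selected by a sequence with the above rate.
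\end{abstract}

\maketitle

\section{Introduction}

Let $\bA=(A_0,\dots,A_{m-1})$ be a tuple of invertible $d\times d$ matrices and let $\omega\in\{0,\dots,m-1\}^\N$. The Lyapunov exponent of $\bA$ along $\omega$ is
\begin{equation}\label{eq:def}
 \lim_{N\to\infty}\frac1N\log\|A_{\omega_0}A_{\omega_1}\cdots A_{\omega_{N-1}}\|,
\end{equation}
when this limit exists. If $\mu$ is an ergodic measure for the shift, then by the theorem of Furstenberg and Kesten \cite{FK} the limit exists and is constant $\mu$-almost everywhere. More generally, the $j$-th largest singular value $\sigma_j$ of the product has an almost sure growth rate $\lambda_j(\bA)$.

This theorem names no particular sequence. Fan and Verbitskiy \cite{FV} ask which individual sequences obey it, and whether $\mu$-generic sequences do. Examples of Herman \cite{He} and Walters \cite{Wa} show that even unique ergodicity does not force convergence at every point; see also \cite{Furman}. Positive answers are known for special matrices or special sequences. Fan and Wu \cite{FW} treat non-negative matrices, and a closed formula is given in \cite{FV} when one matrix has rank one. Damanik and Lenz \cite{DL} treat $\mathrm{SL}_2(\R)$ over subshifts satisfying Boshernitzan's condition. The difficulty with general matrices is cancellation. Two long consecutive pieces of the product may undo each other, and the frequencies of short words do not detect this.

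In this paper we fix the sequence and show that, for almost all matrices, the frequencies of very short words nevertheless determine the exponents.

\medskip
We need some notation. For a word $\bw=w_1\cdots w_k$ we write $|\bw|=k$ and $A_\bw=A_{w_1}\cdots A_{w_k}$. The prefix of $\omega$ of length $N$ is $\omega|_N$. Let $\mathcal A$ be a set of words of length $k$. We denote by $\mu(\mathcal A)$ the measure of the union of the corresponding cylinders. For a word $\bx$ of length $N$, we denote by $f_\bx(\mathcal A)$ the number of positions in $\bx$ at which a word of $\mathcal A$ occurs, divided by $N$. We say that $\bx$ is \emph{$k$-spread} if $k\le\sqrt N$ and
\begin{equation}\label{eq:spread}
 f_\bx(\mathcal A)\le e^{\sqrt k}\mu(\mathcal A)+e^{-\sqrt k}
 \qquad\text{for every set $\mathcal A$ of words of length $k$.}
\end{equation}
This is only an upper bound on frequencies, as in the hot spot criteria for normality \cite{BM}.

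\begin{thm}\label{thm:main}
Suppose that
\begin{itemize}
\item[(1)] $\mu$ is a Bernoulli measure whose probability vector $(p_0,\dots,p_{m-1})$ has at least two positive entries;
\item[(2)] for all large $N$ the word $\omega|_N$ is $k_N$-spread, where
\begin{equation}\label{eq:rate}
 k_N/(\log\log N)^a\to\infty\qquad\text{for every }a>0.
\end{equation}
\end{itemize}
Let $d\ge2$ and $\mathbb K=\R$ or $\C$. Then for Lebesgue almost every $\bA\in M_d(\mathbb K)^m$,
\begin{equation}\label{eq:main}
 \lim_{N\to\infty}\frac1N\log\sigma_j(A_{\omega_0}\cdots A_{\omega_{N-1}})=\lambda_j(\bA)
 \qquad(1\le j\le d).
\end{equation}
\end{thm}

Condition (2) implies that $\omega$ is $\mu$-generic, and it holds for $\mu$-almost every $\omega$. It can also be checked for the classical normal sequences.

\begin{cor}\label{cor:digits}
Let $S$ be a set of positive integers such that $\#(S\cap[1,x])\ge x/(\log x)^b$ for some $b>0$ and all large $x$. Let $\omega$ be the concatenation of the base $m$ expansions of the elements of $S$, in increasing order. Then \eqref{eq:main} holds, with $\mu$ the uniform Bernoulli measure, for almost every real and almost every complex tuple. In particular this is so for the Champernowne sequence \cite{Ch} (all positive integers) and the Copeland--Erd\H{o}s sequence \cite{CE} (the primes).
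\end{cor}

The next theorem shows that some growth condition on $k_N$ is needed.

\begin{thm}\label{thm:counter}
Let $m=3$ and let $\mu$ be the Bernoulli measure with weights $(0,\frac12,\frac12)$. There is a $\mu$-generic sequence $\omega$ such that $\omega|_N$ is $\lfloor\frac1{20}\log\log\log N\rfloor$-spread for all large $N$, and the limit \eqref{eq:def} fails to exist for a set of triples in $M_2(\R)^3$ of positive Lebesgue measure.
\end{thm}

Let us compare Theorem \ref{thm:main} with earlier work on products depending on a parameter. Gorodetski and Kleptsyn \cite{GK} studied monotone families in $\mathrm{SL}_2(\R)$ without uniform hyperbolicity. They showed that almost every $\omega$ has a dense $G_\delta$ set of parameters at which \eqref{eq:def} does not exist. So an exceptional set of matrices cannot be avoided. In a monotone family, the two directions whose coincidence causes a cancellation turn in opposite senses, and this bounds the measure of the bad parameters; see for instance \cite[Lemma 4]{ADZ}. No such monotonicity is available for complex matrices or for $d\ge3$. For holomorphic families in $\mathrm{PSL}_2(\C)$, Deroin and Dujardin \cite{DD} proved convergence along random words. We know of no earlier result on typical matrices along the sequences of Corollary \ref{cor:digits}.

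Theorem \ref{thm:main} is deduced from a general estimate (Theorem \ref{thm:general}) which involves no measure on the space of sequences. The idea is as follows. Suppose that the norm of a product is too small on a little ball of complex parameters. By subharmonicity it is also too small on an adjacent ball, though by a smaller margin. We show that such a loss can only come from subwords which are deficient by the original margin, and that these subwords fill a definite proportion of the word. The step can therefore be repeated, until we reach parameters where the matrices preserve a cone and nothing cancels. The two tools in each step, the avalanche principle and Cartan's estimate, are those of Goldstein and Schlag \cite{GS} and of Bourgain, Goldstein and Schlag \cite{BGS}, who apply subharmonicity in the phase of an analytic potential.

\medskip
The general estimate is proved in Section \ref{sec:general}. Theorems \ref{thm:main} and \ref{thm:counter} are proved in Sections \ref{sec:main} and \ref{sec:counter}. Section \ref{sec:examples} contains the arithmetic examples. Section \ref{sec:jacobi} gives an application to eigenvalues of non-Hermitian matrices.

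\section{A general estimate}\label{sec:general}

\subsection{Main result}

Let $\Omega\subset\C^n$ be a connected open set and let $A_0,\dots,A_{m-1}:\Omega\to\mathrm{GL}_D(\C)$ be holomorphic, with $D\ge2$. We use the Euclidean norm and its operator norm. For a word $\bw$, the functions
$$
 u_\bw(z)=\log\|A_\bw(z)\|,\qquad v_\bw(z)=\log\|{\wedge^2}A_\bw(z)\|
$$
are continuous and plurisubharmonic. We are given two real functions $L$ and $L_2$ on $\Omega$, the expected growth rates of $u_\bw$ and $v_\bw$. We assume:
\begin{itemize}
\item[(a)] $L$ is locally H\"older continuous, $L_2$ is continuous, and $L_2<2L$ on $\Omega$;
\item[(b)] there are a non-empty open set $\Omega_0\subset\Omega$ and a constant $C_0$ such that $u_{\bw\bw'}\ge u_\bw+u_{\bw'}-C_0$ on $\Omega_0$ for all words $\bw,\bw'$.
\end{itemize}
To treat real and complex parameters together, we put, for a Borel set $E\subset\C^n$,
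$$
 \mes E=\sup_{t\in\R^n}\mathrm{Leb}_n\{s\in\R^n: s+\mathrm it\in E\}.
$$

\begin{thm}\label{thm:general}
Assume {\rm(a)} and {\rm(b)}. For every compact set $K\subset\Omega$ there are a compact set $K'\subset\Omega$ of positive volume and constants $a,\eps_0>0$ with the following property. Let $0<\eps<\eps_0$, and let $\bx=\bb_1\cdots\bb_M$ be a concatenation of words of length $\ell$, where
$$
 \ell\ge\eps^{-2},\qquad M\le\exp\exp(\eps^{-1/2}).
$$
Call an index $i$ \emph{typical} if
\begin{equation}\label{eq:typical}
 \int_{K'}\Big(\Big|\frac{u_{\bb_i}}\ell-L\Big|+\Big|\frac{v_{\bb_i}}\ell-L_2\Big|
 +\Big|\frac{u_{\bb_i\bb_{i+1}}}{2\ell}-L\Big|\Big)\,d\mathrm{vol}\le\eps^a,
\end{equation}
the last term being omitted for $i=M$. If at most $M\exp(-\eps^{-a})$ indices are atypical, then
$$
 \mes\Big\{z\in K:\Big|\frac{u_\bx(z)}{|\bx|}-L(z)\Big|>\eps^{1/2}\Big\}\le\exp(-\eps^{-1/3}).
$$
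\end{thm}

{\bf Remark 1.} The atypical blocks and their positions are arbitrary. Nothing is assumed about the relation between blocks which are not adjacent.

\smallskip
{\bf Remark 2.} Condition (b) holds on any open set where each $A_i$ is, up to a scalar factor, sufficiently close to a matrix $\diag(1,t_2,\dots,t_D)$ with all $|t_j|\le\frac12$. Indeed, the $A_i$ and their adjoints then preserve the cone $\mathcal C=\{(x_1,x'):|x'|\le\frac12|x_1|\}$. If $g,h$ are products of the $A_i$, we get
$$
 |(gh)_{11}|=|\langle he_1,g^*e_1\rangle|\ge\tfrac34|g_{11}||h_{11}|,\qquad
 |gx|\le2|\langle x,g^*e_1\rangle|\le4|g_{11}||x|\quad(x\in\mathcal C).
$$
Since $\mathcal C$ has interior points, the second inequality gives $\|g\|\le C|g_{11}|$, and (b) follows.

\medskip
Below, an \emph{interval} is a finite non-empty set $I$ of consecutive integers, and $|I|$ is its cardinality. We shall use the elementary \emph{covering lemma}: a finite family of intervals has a disjoint subfamily which covers at least half of its union.

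\subsection{An avalanche principle with defects}

The following is a variant of the avalanche principle \cite{GS,DK} in which the hypotheses may fail on a set of indices.

\begin{lem}\label{lem:aval}
Let $H\ge\gamma>0$ and $\theta=\gamma/20$, and let $\ell$ be large in terms of $\gamma$. Let $J$ be an interval, and let $(g_i)_{i\in J}$ be matrices with $\|g_i^{\pm1}\|\le e^{H\ell}$. For an interval $I\subset J$, let $g_I$ be the ordered product over $I$ and $U(I)=\log\|g_I\|$. Call $I$ \emph{straight} if
$$
 |U(I)|\le\theta\ell|I|\quad\text{and}\quad\log\|{\wedge^2}g_I\|\le-\gamma\ell|I|.
$$
Let $E$ be the union of the subintervals of $J$ which are not straight. Then, with $C=C(H,\gamma)$,
$$
 U(J)\ge-\sum_{I\subset J,\ |I|\le2}|U(I)|-|J|-C\ell|E|.
$$
\end{lem}

\begin{proof}
Let $l(g)$ and $r(g)$ be top left and right unit singular vectors of $g$, so that $g\,r(g)=\|g\|\,l(g)$. The singular value decomposition gives
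\begin{equation}\label{eq:svd1}
 |\langle r(g),l(h)\rangle|\le\frac{\|gh\|}{\|g\|\|h\|}
 \le|\langle r(g),l(h)\rangle|+\frac{\sigma_2(g)}{\sigma_1(g)}+\frac{\sigma_2(h)}{\sigma_1(h)}.
\end{equation}
The component of $g\,h\,r(gh)$ orthogonal to $l(g)$ has norm at most $\sigma_2(g)\|h\|$. Hence
\begin{equation}\label{eq:svd2}
 |l(g)\wedge l(gh)|\le\sigma_2(g)\|h\|/\|gh\|.
\end{equation}

Put $R=\lceil4H/\gamma\rceil$. If $i,i+1\in J$, put $\alpha_i=\|g_ig_{i+1}\|/(\|g_i\|\|g_{i+1}\|)\le1$, and call $i$ a \emph{cut} if its distance to $E$ exceeds $R$. We claim that for a cut $i$, and any intervals $I^-,I^+\subset J$ such that $I^-$ ends at $i$ and $I^+$ starts at $i+1$,
\begin{equation}\label{eq:cut}
 U(I^-\cup I^+)\ge U(I^-)+U(I^+)+\log\alpha_i-1.
\end{equation}

Let $V_s=g_{i+1}\cdots g_{i+s}$. All these products are taken over straight intervals, because $i+1\notin E$. Moreover $\|g_{i+s+1}\|\le e^{\gamma\ell s/4}$. For $s<R$ this holds because $i+s+1\notin E$, and for $s\ge R$ because $H\le\gamma s/4$. By \eqref{eq:svd2},
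$$
 |l(V_s)\wedge l(V_{s+1})|\le e^{(-\gamma+\theta+\gamma/4+2\theta)\ell s}\le e^{-\gamma\ell s/2}.
$$
Summing over $s$, we see that the directions of $l(g_{I^+})$ and $l(g_{i+1})$ differ by $O(e^{-\gamma\ell/2})$. Passing to adjoints, we get the same for $r(g_{I^-})$ and $r(g_i)$. The ratios $\sigma_2/\sigma_1$ of $g_i$ and $g_{i+1}$ are at most $e^{-(\gamma-2\theta)\ell}$, while $\alpha_i\ge e^{-4\theta\ell}=e^{-\gamma\ell/5}$. So the second inequality of \eqref{eq:svd1} gives
$$
 |\langle r(g_{I^-}),l(g_{I^+})\rangle|\ge\alpha_i-O(e^{-\gamma\ell/2})\ge\alpha_i/2,
$$
and the first one gives \eqref{eq:cut}.

The cuts divide $J$ into intervals $S_0,S_1,\dots$. Attaching these one at a time and using \eqref{eq:cut}, we obtain
$$
 U(J)\ge\sum_tU(S_t)+\sum_{i,\,i+1\in J}\log\alpha_i-|J|.
$$
For every interval $S$ we have $U(S)\ge\sum_{i\in S}U(\{i\})-4H\ell(|S|-1)$, and $\sum_t(|S_t|-1)\le(2R+1)|E|$. It remains to substitute $\log\alpha_i=U(\{i,i+1\})-U(\{i\})-U(\{i+1\})$.
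\end{proof}

\subsection{Two estimates for plurisuperharmonic functions}

We write $\langle F\rangle_B$ for the mean of $F$ on a ball $B$. The next lemma is standard.

\begin{lem}\label{lem:psh}
Let $F\ge0$ be continuous and plurisuperharmonic on $B(z,20\rho)\subset\C^n$. Put $B=B(z,\rho)$.
\begin{itemize}
\item[(i)] If $|z'-z|\le\rho$, then $\langle F\rangle_{B(z',\rho)}\le4^n\langle F\rangle_B$.
\item[(ii)] If $\delta,\tau>0$ and $\langle F\rangle_B\le\delta$, then $\mes\{\zeta\in B:F(\zeta)>\tau\}\le C\rho^ne^{-c\tau/\delta}$. Hence this set has relative volume at most $Ce^{-c\tau/\delta}$ in $B$. Here $c,C>0$ depend only on $n$.
\end{itemize}
\end{lem}

\begin{proof}
(i) We have $\langle F\rangle_{B(z',\rho)}\le4^n\langle F\rangle_{B(z,2\rho)}\le4^n\langle F\rangle_B$, by positivity and superharmonicity.

(ii) We recall Cartan's estimate in one variable. Let $G\ge0$ be superharmonic on $\{|\zeta|<2r\}$, with $G\le\delta$ at some point of $\{|\zeta|\le r\}$. By the Riesz decomposition and Harnack's inequality, on the smaller disc
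$$
 G(\zeta)\le C\delta+\int_{|w|\le3r/2}\log\frac{4r}{|\zeta-w|}\,d\nu(w),
$$
where $\nu$ has mass at most $C\delta$. Jensen's inequality then gives $\int_{-r}^re^{cG(s)/\delta}ds\le Cr$.

After a translation, it suffices to treat the slice $\R^n$, assuming that it meets $B$. Choose $s_0+\mathrm it_0\in B$ with $F(s_0+\mathrm it_0)\le\delta$, and write $t_0=|t_0|e$ with $e$ a real unit vector. Apply the estimate to $F(s_0+\zeta e)$ with $r=2\rho$. It yields a real point $s_1\in B(z,5\rho)$ with $F(s_1)\le C\delta$. Now apply it with $r=6\rho$ to $F(s_1+\zeta e')$ for every real unit vector $e'$, and integrate in polar coordinates around $s_1$. The bound on the volume follows from Fubini's theorem.
\end{proof}

\subsection{Proof of Theorem \ref{thm:general}}

Enlarging $K$, we may assume that it is a connected finite union of closed balls and contains a point $z_0\in\Omega_0$. Let $K'\subset\Omega$ be a compact neighbourhood of $K$. Choose $\gamma>0$ with $L_2\le2L-2\gamma$ on $K'$. Choose $H\ge\gamma$ with $\log\|A_i(\zeta)^{\pm1}\|+|L(z)|\le H$ for all $i$ and all $z,\zeta\in K'$. The constants below do not depend on $\eps$ or $\bx$, and $\eps$ is small.

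By (a), we can fix $b\ge1$ such that, with $\rho=\eps^b$, the oscillation of $L$ on $B(z,21\rho)$ is at most $\eps^2$ for all $z\in K$. Put $a=2nb+3$ and $B_z=B(z,\rho)$. Then $\eps^a\le\eps^2\,\mathrm{vol}(B_z)$.

For an interval $I\subset\{1,\dots,M\}$, let $u_I$ and $v_I$ be the functions attached to the concatenation of the words $\bb_i$, $i\in I$. Call $I$ \emph{polluted} if more than $\eps^2|I|$ of its indices are atypical. Let $z\in K$. If $i$ is typical, then \eqref{eq:typical} and the submean inequality on balls of radius $\rho$ give
$$
 u_{\bb_i}\le\ell\,(L(z)+2\eps^2),\qquad v_{\bb_i}\le\ell\,(2L(z)-2\gamma+3\eps^2)\qquad\text{on }B(z,20\rho).
$$
By subadditivity there is a constant $C_1\ge1$ such that, if $I$ is not polluted,
\begin{equation}\label{eq:upper}
 u_I\le\ell|I|\,(L(z)+C_1\eps^2),\qquad v_I\le\ell|I|\,(2L(z)-\gamma)\qquad\text{on }B(z,20\rho).
\end{equation}
For such $I$, Lemma \ref{lem:psh} applies to the function
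$$
 F_{I,z}=L(z)+C_1\eps^2-\frac{u_I}{\ell|I|}.
$$
The \emph{defect} of an arbitrary interval $I$ at $z$ is
$$
 \Delta_I(z)=L(z)-\frac{\langle u_I\rangle_{B_z}}{\ell|I|}.
$$
Call $I$ \emph{bad at $z$} if it is polluted or if $\Delta_I(z)>\eps$. Let $X(z)\subset\{1,\dots,M\}$ be the union of the intervals which are bad at $z$.

\medskip
{\it Step 1. For every interval $J$ and every $z\in K$,}
\begin{equation}\label{eq:restore}
 \Delta_J(z)\le C\eps^2+C\,\frac{|J\cap X(z)|}{|J|}.
\end{equation}

If $J$ is polluted, then $J\subset X(z)$ and \eqref{eq:restore} is clear. Assume that it is not. For $\zeta\in B_z$, apply Lemma \ref{lem:aval} to the matrices $g_i=e^{-\ell L(z)}A_{\bb_i}(\zeta)$, and let $E(\zeta)\subset J$ be the resulting set. Put $\eta=\theta/(8H)$. We claim that every interval $I\subset J$ which is not straight satisfies
\begin{equation}\label{eq:count}
 |I|\le2|I\cap X(z)|+\eta^{-2}\sum_{\substack{I'\subset I\\ I'\text{ not bad at }z}}
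 \frac{\mathbf 1\{F_{I',z}(\zeta)>\theta/2\}}{|I'|}.
\end{equation}
This is clear if $I$ is polluted. Otherwise, by \eqref{eq:upper}, we must have $U(I)<-\theta\ell|I|$. Consider the intervals $I'$ obtained from $I$ by removing at most $\eta|I|$ indices at each end. There are at least $\eta^2|I|^2$ of them. Each has $|I'|\ge|I|/2$ and
$$
 U(I')\le U(I)+2\eta H\ell|I|<-\tfrac12\theta\ell|I'|.
$$
If one of them is bad at $z$, the first term on the right of \eqref{eq:count} is at least $|I|$. If none is, the second term is at least $|I|$. This proves the claim.

Sum \eqref{eq:count} over disjoint non-straight intervals covering at least half of $E(\zeta)$, and average over $\zeta\in B_z$. If $I'$ is not bad at $z$, then $\langle F_{I',z}\rangle_{B_z}\le2\eps$. By Lemma \ref{lem:psh}(ii), the indicator in \eqref{eq:count} then has mean at most $Ce^{-c/\eps}$. Since $\sum_{I'\subset J}1/|I'|\le|J|(1+\log M)$ and $\log M\le\exp(\eps^{-1/2})$, we get
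$$
 \big\langle|E(\cdot)|\big\rangle_{B_z}\le4|J\cap X(z)|+Ce^{-c/\eps}(1+\log M)|J|\le4|J\cap X(z)|+\eps^2|J|.
$$
If $|I|\le2$, the mean of $|U(I)|$ on $B_z$ is at most $4\ell\eps^2$ when $I$ starts at a typical index, and at most $2H\ell$ in any case. As $J$ is not polluted, these means add up to at most $C\eps^2\ell|J|$. Also $|J|\le\eps^2\ell|J|$. Averaging the conclusion of Lemma \ref{lem:aval} over $B_z$ now gives \eqref{eq:restore}.

\medskip
{\it Step 2. If $z,z'\in K$ and $|z-z'|\le\rho$, then $|X(z')|\le\eps^{-2}|X(z)|$.}

Let $J$ be bad at $z'$. If $J$ is polluted, then $J\subset X(z)$. If not, Lemma \ref{lem:psh}(i) gives
$$
 \eps<\Delta_J(z')\le\langle F_{J,z}\rangle_{B_{z'}}\le4^n\big(\Delta_J(z)+C_1\eps^2\big).
$$
In view of \eqref{eq:restore}, we have $|J\cap X(z)|\ge c\eps|J|$ in both cases. By the covering lemma, $|X(z')|\le2|X(z)|/(c\eps)$.

\medskip
{\it Step 3. Conclusion.}

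By (b), $u_J\ge\sum_{i\in J}u_{\bb_i}-C_0|J|$ on $B_{z_0}$. So $\Delta_J(z_0)\le C\eps^2<\eps$ unless $J$ is polluted. Thus only polluted intervals are bad at $z_0$, and the covering lemma gives
$$
 |X(z_0)|\le2\eps^{-2}\exp(-\eps^{-a})M.
$$
Every $z\in K$ can be reached from $z_0$, within $K$, in at most $C\eps^{-b}$ steps of length at most $\rho$. Since $a>b$, Step 2 yields
$$
 |X(z)|\le\exp\big(C\eps^{-b}\log(1/\eps)-\eps^{-a}\big)M<M.
$$
Hence $I=\{1,\dots,M\}$ is not bad at any $z\in K$. The function $F_{I,z}$ is therefore non-negative and has mean at most $2\eps$ on $B_z$. On this ball it differs from $L-u_\bx/|\bx|$ by $O(\eps^2)$. Apply Lemma \ref{lem:psh}(ii) with $\tau=\eps^{1/2}/2$, and cover $K$ by $C\rho^{-2n}$ balls $B_z$. The set in the theorem has $\mes$ at most $C\rho^{-n}\exp(-c\eps^{-1/2})\le\exp(-\eps^{-1/3})$. \qed

\section{Products along spread words: Proof of Theorem \ref{thm:main}}\label{sec:main}

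\subsection{From short words to long words}

Keep the setting of Section \ref{sec:general}, and let $\mu$ be any shift-invariant probability measure. We add a large deviation hypothesis.
\begin{itemize}
\item[(c)] For every compact $K'\subset\Omega$ there are $c,C>0$ such that, for all $z\in K'$ and $\ell\ge1$,
\begin{equation}\label{eq:ld}
 \sum_{|\bw|=\ell}\mu(\bw)\exp\big(c\,(u_\bw(z)-\ell L(z))^2/\ell\big)\le C,
\end{equation}
and the same holds with $v_\bw,L_2$ in place of $u_\bw,L$.
\end{itemize}

\begin{thm}\label{thm:family}
Assume {\rm(a)}, {\rm(b)} and {\rm(c)}. For $N$ in an infinite set of integers, let $\bx_N$ be a $k_N$-spread word of length $N$, where $k_N$ satisfies \eqref{eq:rate}. Let $K\subset\Omega$ be compact. Then for all large $N$, and for both $\bx=\bx_N$ and $\bx=\bx_N\bx_N$,
\begin{equation}\label{eq:finite}
 \mes\Big\{z\in K:\Big|\frac{u_\bx(z)}{|\bx|}-L(z)\Big|>\frac2{(\log\log N)^3}\Big\}\le e^{-(\log\log N)^2}.
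\end{equation}
If $\bx_N=\omega|_N$ for all large $N$, then $u_{\omega|_N}/N\to L$ almost everywhere on $\Omega\cap(\R^n+\mathrm it)$, for every $t\in\R^n$.
\end{thm}

\begin{proof}
Let $K'$ and $a$ be given by Theorem \ref{thm:general}. Put $\eps=(\log\log N)^{-6}$, $k=k_N$ and $\ell=\lfloor k/2\rfloor$. By \eqref{eq:rate}, $k$ eventually exceeds any fixed power of $1/\eps$. Cut $\bx$ into $M=\lfloor|\bx|/\ell\rfloor$ blocks of length $\ell$. The remaining letters change $u_\bx$ by $O(\sqrt N)$ on $K$. We have $N/k\le M\le2N\le\exp\exp(\eps^{-1/2})$.

Let $\mathcal A$ be the set of words of length $k$ whose first two blocks violate \eqref{eq:typical}. By Jensen's inequality, \eqref{eq:ld} remains true when $|u_\bw(z)-\ell L(z)|$ is replaced by its mean over $K'$, and similarly for $v_\bw$. Markov's inequality gives
$$
 \mu(\mathcal A)\le C\exp(-c\eps^{2a}\ell)\le e^{-2\sqrt k}.
$$
By \eqref{eq:spread}, $f_{\bx_N}(\mathcal A)\le2e^{-\sqrt k}$. For all but at most six blocks, the $k$ letters starting at the block lie in one copy of $\bx_N$. So the proportion of atypical indices is at most
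$$
 \frac{4Ne^{-\sqrt k}+6}M\le4ke^{-\sqrt k}+6N^{-1/2}\le\exp(-\eps^{-a}).
$$
Theorem \ref{thm:general} now gives \eqref{eq:finite}.

The right side of \eqref{eq:finite} is summable along $N_s=\lfloor e^{\sqrt s}\rfloor$. The Borel--Cantelli lemma gives convergence along $(N_s)$ almost everywhere on each slice. This suffices, because $N_{s+1}/N_s\to1$ and $|u_{\omega|_N}-u_{\omega|_{N'}}|\le C|N-N'|$ on $K$.
\end{proof}

\subsection{Bernoulli measures}

From now on $\mu$ is as in Theorem \ref{thm:main}. The next lemma goes back to Le Page \cite{LP}; see also \cite{BQ,DK}. We include the proof because we need locally uniform constants for complex matrices.

\begin{lem}\label{lem:lepage}
Let $\bA\in\mathrm{GL}_D(\C)^m$. Suppose that the $A_i$ with $p_i>0$ have no common non-trivial invariant subspace, and that $\lambda_1(\bA)>\lambda_2(\bA)$. Then, on a neighbourhood of $\bA$, the function $\lambda_1$ is H\"older continuous and \eqref{eq:ld} holds with $L=\lambda_1$ and uniform constants.
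\end{lem}

\begin{proof}
Let $S_r=A_{w_r}\cdots A_{w_1}$, with independent letters of law $(p_i)$. It has the same law as $A_{w_1\cdots w_r}$. By irreducibility, $\frac1r\E\log|S_rx|\to\lambda_1$ uniformly in unit vectors $x$ (see \cite{FKi} and \cite[Chapter 4]{BQ}). As $\lambda_1>\lambda_2$, there is $r$ such that the bounded variable
$$
 Z=\log\frac{\|{\wedge^2}S_r\|}{|S_rx|\,|S_ry|}
$$
has mean at most $-1$ for all unit $x,y$. Hence $\E e^{\alpha Z}\le1-\alpha/4$ for some small $\alpha>0$, all $x,y$, and all tuples near $\bA$.

The projective distance $\delta(x,y)=|x\wedge y|$ satisfies $\delta(S_rx,S_ry)\le e^Z\delta(x,y)$. By iteration, $\E\,\delta(S_\ell x,S_\ell y)^\alpha\le C\tau^\ell$ with $\tau<1$. Let $P$ be the Markov operator on projective space, and let $\varphi(x)=\E\log|S_1x|$. Then $P^\ell\varphi$ has oscillation $O(\tau^\ell)$, and its maximum decreases while its minimum increases. So $P^\ell\varphi=\lambda+O(\tau^\ell)$ for a constant $\lambda$.

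Put $\psi=\sum_{\ell\ge0}(P^\ell\varphi-\lambda)$. Then $\log|S_\ell x|-\ell\lambda+\psi(S_\ell x)$ is a martingale with bounded increments. Azuma's inequality, applied to the vectors of a basis, gives
$$
 \mathbb P\big(\big|\log\|S_\ell\|-\ell\lambda\big|>t\big)\le Ce^{-ct^2/\ell}.
$$
Thus $\lambda=\lambda_1$ and \eqref{eq:ld} holds. Finally, $P^\ell\varphi(x)$ is an $e^{C\ell}$-Lipschitz function of the tuple which approximates $\lambda_1$ within $C\tau^\ell$. Optimizing in $\ell$ gives the H\"older continuity.
\end{proof}

Put $\Lambda_j=\lambda_1+\dots+\lambda_j$ and $\Lambda_0=0$. Let $\mathcal G\subset\mathrm{GL}_d(\C)^m$ be the set of tuples such that, for each $1\le j<d$, we have $\lambda_j>\lambda_{j+1}$ and the matrices $\wedge^jA_i$ with $p_i>0$ have no common non-trivial invariant subspace.

\begin{lem}\label{lem:G}
The set $\mathcal G$ is open and connected. It contains almost every complex tuple and almost every real tuple.
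\end{lem}

\begin{proof}
Irreducibility is an open condition, and by Lemma \ref{lem:lepage} all the $\Lambda_j$ are continuous near each point of $\mathcal G$. So $\mathcal G$ is open.

Relabel the letters so that $p_0,p_1>0$. By Jordan's theorem there is $q\ge1$ such that $q$-th powers commute in every finite subgroup of $\mathrm{PGL}_d(\C)$. Let $\mathcal Z$ be the set of invertible tuples such that $A_0,A_1$ act irreducibly on $\mathfrak{sl}_d(\C)$ by conjugation, and $A_0^q,A_1^q$ do not commute in $\mathrm{PGL}_d(\C)$. Each condition defines a non-empty Zariski open set, and so $\mathcal Z$ is one as well. For a tuple in $\mathcal Z$, the Zariski closure of $\langle A_0,A_1\rangle$ in $\mathrm{PGL}_d(\C)$ has a non-zero invariant Lie algebra, so it is the whole group. Hence the Zariski closure in $\mathrm{GL}_d(\C)$ contains $\mathrm{SL}_d(\C)$, and it acts strongly irreducibly on each $\wedge^j\C^d$.

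We use two classical criteria. A real random product whose group has Zariski closure containing $\mathrm{SL}_d$ has simple Lyapunov spectrum \cite{GM}. So all real points of $\mathcal Z$ belong to $\mathcal G$. Next, a real or complex random product which is strongly irreducible has a simple top exponent if its semigroup contains a matrix with a unique, simple eigenvalue of maximal modulus \cite{GR,BQ}. Applying this to the exterior powers, we see that $\mathcal G$ contains the set $\mathcal G_0$ of tuples in $\mathcal Z$ for which at least one of $A_0,A_1$ has $d$ eigenvalues of distinct moduli.

The complement of $\mathcal G_0$ in $M_d(\C)^m$ is a closed semi-algebraic set of real codimension at least two. So $\mathcal G_0$ is connected, dense and of full measure. The same is then true of $\mathcal G$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

Fix $1\le j<d$. We apply Theorem \ref{thm:family} on $\Omega=\mathcal G$ to the matrices $\wedge^jA_i$, with
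$$
 L=\Lambda_j,\qquad L_2=\Lambda_{j-1}+\Lambda_{j+1}.
$$
Note that $2L-L_2=\lambda_j-\lambda_{j+1}>0$ and $\|{\wedge^2}(\wedge^jg)\|=\|{\wedge^{j-1}}g\|\,\|{\wedge^{j+1}}g\|$. Conditions (a) and (c) follow from Lemma \ref{lem:lepage} applied to the exterior powers, and from Hoeffding's inequality for $\log|\det A_\bw|$. By Remark 2, condition (b) holds near the tuple whose entries all equal $\diag(1,2^{-1},\dots,2^{1-d})$, and $\mathcal G$ meets every neighbourhood of this tuple. Theorem \ref{thm:family} and Lemma \ref{lem:G} give
\begin{equation}\label{eq:wedge}
 \frac1N\log\|{\wedge^j}A_{\omega|_N}\|\to\Lambda_j(\bA)
\end{equation}
for almost every real tuple (take $t=0$) and almost every complex tuple (integrate in $t$).

It remains to treat $j=d$. Fix a word $\bw$ and $\delta>0$. The words of length $k$ in which the frequency of $\bw$ differs from $\mu(\bw)$ by more than $\delta$ have total measure $O(e^{-ck})$. By \eqref{eq:spread} with $k=k_N$, their frequency in $\omega|_N$ tends to zero. Averaging over all windows of length $k_N$, we see that $\omega$ is $\mu$-generic. In particular the letters have the frequencies $p_i$, which gives \eqref{eq:wedge} for $j=d$. Since $\sigma_j(g)=\|{\wedge^j}g\|/\|{\wedge^{j-1}}g\|$, the theorem follows. \qed

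\section{A generic sequence without exponent: Proof of Theorem \ref{thm:counter}}\label{sec:counter}

\subsection{The sequence}

Let $Y$ be the compact set of all $y=(y_1,y_2,\dots)$ with letters in $\{1,2\}$ such that
$$
 \sum_{|\bw|=k}|f_{y_1\cdots y_n}(\bw)-\mu(\bw)|\le n^{-1/4}
 \qquad\text{for all }n\ge n_0,\ 1\le k\le\tfrac1{10}\log n.
$$
By the bounded differences inequality, each of these frequencies deviates from its mean by more than $n^{-2/5}$ with probability at most $2\exp(-2n^{1/5}/k^2)$. As $2^k\le n^{1/10}$, we have $\mu(Y)>0$ if $n_0$ is large.

For each $n\ge n_0$, make a list of $5^n$ words of length $2n+1$. It contains once each of the words
$$
 y_n\cdots y_1\,0\,\tilde y_1\cdots\tilde y_n\qquad(y,\tilde y\in Y),
$$
of which there are at most $4^n$. Its other entries are prefixes of points of $Y$, with repetitions allowed. Let $\bw_1,\bw_2,\dots$ be the entries of the successive lists, and put
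$$
 \omega=\bw_1^{1!}\,\bw_2^{2!}\,\bw_3^{3!}\cdots.
$$

Suppose that $\omega|_N$ ends in the run $\bw_s^{s!}$ and that $\bw_s$ belongs to the $n$-th list. Then $s\asymp5^n$ and $\log\log N\asymp n$. Apart from a proportion $O(1/s)$ of its letters, $\omega|_N$ consists of copies of $\bw_{s-1}$ and $\bw_s$. Since $\mu$ is invariant under reversal of words, we get for large $N$
$$
 \sum_{|\bw|=k}|f_{\omega|_N}(\bw)-\mu(\bw)|=O(n^{-1/4})\qquad\text{for all }k\le\tfrac1{20}\log\log\log N.
$$
In this range the error is less than $e^{-\sqrt k}$. So $\omega$ is generic and its prefixes are spread as claimed.

\subsection{The matrices}

Real matrices act on the vectors $(x,1)'$, and hence on $x$, by M\"obius maps; a prime denotes transposition. Let $T=[-\frac15,\frac15]$. Let $(A_1,A_2)$ range over a small neighbourhood of the pair of symmetric matrices
$$
 \begin{pmatrix}1/3&1/10\\1/10&1\end{pmatrix},\qquad
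 \begin{pmatrix}1/3&-1/10\\-1/10&1\end{pmatrix}.
$$
A direct computation shows that both $(A_1,A_2)$ and $(A_1',A_2')$ map $T$ onto two disjoint subintervals of $T$, with derivatives between $0.3$ and $0.35$. These matrices have norm at most $1.1$. For $x\in T$, they send $(x,1)'$ to a vector whose second coordinate is at least $0.9$. In particular
\begin{equation}\label{eq:big}
 \|A_\bw\|\ge0.9^{|\bw|}\quad\text{if $\bw$ does not contain the letter }0.
\end{equation}

Put $\xi(y)=\lim A_{y_1}'\cdots A_{y_n}'(0)$ and $\tilde\xi(\tilde y)=\lim A_{\tilde y_1}\cdots A_{\tilde y_n}(0)$. Suppose that $y,\tilde y\in Y$ satisfy
\begin{equation}\label{eq:match}
 (\xi(y),1)\,A_0\,(\tilde\xi(\tilde y),1)'=0,
\end{equation}
and let $\bw=y_n\cdots y_10\tilde y_1\cdots\tilde y_n$. For $x\in T$, the vector $A_{\tilde y_1}\cdots A_{\tilde y_n}(x,1)'$ equals $(\tilde\xi(\tilde y)+O(0.35^n),1)'$ times a scalar which is $O(1.1^n)$. The transposed product along $y$ behaves in the same way. So \eqref{eq:match} gives $(x_1,1)A_\bw(x_2,1)'=O(1.1^{2n}\,0.35^n)$ for all $x_1,x_2\in T$. Therefore
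\begin{equation}\label{eq:small}
 \|A_\bw\|\le0.7^{|\bw|}\quad\text{for all large }n.
\end{equation}

Assume also that $A_0$ is invertible. The part of $\omega$ before the $s$-th run has length $O(1/s)$ times that of the run. Every list with $n$ large contains a word satisfying \eqref{eq:big} and a word satisfying \eqref{eq:small}. Looking at the ends of the corresponding runs, we obtain
$$
 \varliminf_{N\to\infty}\frac1N\log\|A_{\omega|_N}\|\le\log0.7<\log0.9\le\varlimsup_{N\to\infty}\frac1N\log\|A_{\omega|_N}\|.
$$

It remains to show that the set of triples for which \eqref{eq:match} has a solution in $Y\times Y$ has positive measure. It is relatively closed, because $Y$ is compact. Fix $(A_1,A_2)$. The images of $T$ of generation $n$ are disjoint and have length at least $0.4\cdot0.3^n$. So the laws of $\xi$ and $\tilde\xi$ under $\mu$ give mass $O(r^\kappa)$ to intervals of length $r$, where
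$$
 \kappa=\frac{\log2}{\log(10/3)}>\frac12.
$$
Hence the law of $\Xi=(\xi\tilde\xi,\xi,\tilde\xi)$ under $\mu\times\mu$ has finite $1$-energy in $\R^3$. By Marstrand's projection theorem \cite[Theorem 9.7]{Ma}, the law of $\langle e,\Xi\rangle$ is then absolutely continuous for almost every $e\in\R^3$. For such $e$, the values of $\langle e,\Xi\rangle$ on $Y\times Y$ form a set of positive length.

If $e$ consists of the first three entries of $A_0$, equation \eqref{eq:match} says that the fourth entry equals $-\langle e,\Xi\rangle$. Fubini's theorem completes the proof, since the triples with singular $A_0$ form a null set. \qed

\section{Matrices selected by digits and by quadratic residues}\label{sec:examples}

In this section $\mu$ is the uniform Bernoulli measure.

\subsection{Proof of Corollary \ref{cor:digits}}

Suppose that the $N$-th letter of $\omega$ belongs to an integer with $r$ digits. Then $c\,m^r/r^b\le N\le rm^r$. Put $k=\lfloor\sqrt r\rfloor$, so that $k\asymp\sqrt{\log N}$, and fix a word $\bw$ of length $k$. We count its occurrences in $\omega|_N$.

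At most $rm^{r-k}$ occurrences lie inside a single integer, and at most $km^k$ start in an integer with fewer than $k$ digits. Every other occurrence is formed by the last $i$ digits of some $s\in S$ and the first $k-i$ digits of its successor $s'$ in $S$, with $0<i<k$. There are at most $rm^k$ pairs $(s,s')$ which differ in length or in their first $k$ digits. For the remaining pairs, $k$ digits of $s$ are prescribed, which leaves at most $2m^{r-k}$ choices for each $i$.

Altogether there are $O(rm^{r-k})$ occurrences. So, for large $N$,
$$
 f_{\omega|_N}(\bw)\le Cr^{b+1}m^{-k}\le e^{\sqrt k}\mu(\bw).
$$
Thus $\omega|_N$ is $k$-spread, and Theorem \ref{thm:main} applies. \qed

\subsection{Legendre symbols}\label{sec:legendre}

For an odd prime $p$, let $\bx=x_1\cdots x_{p-1}$, where $x_i=0$ if $i$ is a square modulo $p$ and $x_i=1$ otherwise. By Weil's bound, each word of length $k$ occurs $p2^{-k}+O(k\sqrt p)$ times. So $\bx$ is $\lfloor\frac14\log_2p\rfloor$-spread for large $p$. By \eqref{eq:finite}, applied on $\mathcal G$,
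$$
 \frac1p\log\|A_{x_1}\cdots A_{x_{p-1}}\|\to\lambda_1(A_0,A_1)\qquad(p\to\infty)
$$
locally in measure, both on $M_d(\R)^2$ and on $M_d(\C)^2$.

\section{Eigenvalues of non-Hermitian Jacobi matrices}\label{sec:jacobi}

Let $a_0,\dots,a_{m-1}$ be distinct complex numbers. For a word $\bx=x_1\cdots x_N$ with $N\ge3$, define an operator on $\C^{\mathbb Z/N\mathbb Z}$ by
$$
 (H_\bx\psi)(i)=\psi(i+1)+\psi(i-1)+a_{x_i}\psi(i).
$$
Its transfer matrices are
$$
 A_i(z)=\begin{pmatrix}z-a_i&-1\\1&0\end{pmatrix}.
$$
When the $a_i$ are real, the limiting eigenvalue distribution is determined by its moments, and so by the frequencies of words. For complex $a_i$ the moment method does not apply. Goldsheid and Khoruzhenko \cite{GKh} expressed the limit through the Lyapunov exponent for random non-Hermitian Jacobi matrices. Theorem \ref{thm:family} gives a deterministic counterpart.

\begin{thm}
Let $\mu$ be as in Theorem \ref{thm:main}, and let $L(z)=\lambda_1(\bA(z))$. For $N$ in an infinite set, let $\bx_N$ be a $k_N$-spread word of length $N$, where $k_N$ satisfies \eqref{eq:rate}. Then the normalized eigenvalue counting measures of $H_{\bx_N}$ converge weakly to $\frac1{2\pi}\Delta L$, where $\Delta$ is the Laplacian.
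\end{thm}

\begin{proof}
For $i\ne j$, the matrices $A_iA_j^{-1}$ and $A_j^{-1}A_i$ are non-trivial unipotents, upper and lower triangular respectively. So the group generated by the $A_i(z)$ with $p_i>0$ is unbounded and preserves no finite set of lines. By Furstenberg's theorem \cite{Fu}, $L(z)>0$ for every $z\in\C$. Lemma \ref{lem:lepage} gives (a) and (c) on $\Omega=\C$, with $L_2=0$. Remark 2 gives (b) for large $|z|$.

Write $G=A_{\bx_N}(z)$. By \eqref{eq:finite}, both $\frac1N\log\|G\|$ and $\frac1{2N}\log\|G^2\|$ tend to $L$ locally in measure. Since $G^2=(\tr G)G-I$,
$$
 \frac{\|G^2\|-1}{\|G\|}\le|\tr G|\le2\|G\|.
$$
Now $\det(z-H_{\bx_N})=\tr G-2$ and $L>0$. Hence $\frac1N\log|\det(z-H_{\bx_N})|\to L(z)$ locally in measure. These functions are subharmonic and locally uniformly bounded above, so they converge in $L^1_{\rm loc}$ by \cite[Theorem 4.1.9]{Ho}. The eigenvalues stay in a bounded set, and we conclude by taking Laplacians.
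\end{proof}

The theorem applies to the prefixes of the sequences in Corollary \ref{cor:digits} and to the Legendre words of Section \ref{sec:legendre}.

\medskip
We end with three questions which are not settled here. What is the slowest growth of $k_N$ allowed in Theorem \ref{thm:main}, in particular when all the weights $p_i$ are positive? Does convergence in measure hold along every normal sequence, with no rate at all? Is there an analogue of Theorem \ref{thm:main}, in every dimension, for the characteristic sequence of the square-free integers studied in \cite{FV}? Theorem \ref{thm:general} does not require independence, but we have not verified its hypotheses for that sequence.

\end{document}
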